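# Optimal randomized and faster deterministic algorithms for locating two obnoxious facilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Two obnoxious facilities are to be placed in a compact planar polygonal set with $O(n)$ vertices, amid $n$ weighted demand points, under the maximin criterion. For both rectilinear and Euclidean distances, and without assuming convexity, we solve the problem on a real RAM in $O(n\log n)$ expected time, and deterministically in $O(n\log^2 n)$ time. The expected bound is optimal for algebraic computation trees. The previous bounds were $O(n\log^3 n)$ for rectilinear distances and, for convex polygons only, $O(n\log^4 n)$ for Euclidean distances. Our two bounds also hold for three facilities with rectilinear distances.

*Keywords:* Obnoxious facilities; Maximin criteria; Randomized optimization; Parametric search

## 1. Introduction

A facility that harms its surroundings should be kept far from the population, and often also far from other facilities of its kind. Maximin location models combine the two requirements in one objective. This paper determines the randomized complexity of the weighted planar model with two facilities.

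The data are demand points $p_1,\dots,p_n\in R^2$, a nonempty compact polygonal set $S$ with $O(n)$ vertices and edges, and nonnegative weights $w_i$ and $a_{j,l}=a_{l,j}$, $j\ne l$, not all zero. The *weighted $k$-obnoxious facility problem* is

$$
\begin{aligned}
\max\ & L\\
\text{s.t. }\ & d(x_j,p_i)\ge w_iL, && i=1,\dots,n,\quad j=1,\dots,k,\\
& d(x_j,x_l)\ge a_{j,l}L, && 1\le j<l\le k,\\
& x_j\in S, && j=1,\dots,k.
\end{aligned}
$$

Here $d$ is the rectilinear or the Euclidean distance. We denote the optimal value by $L^*$.

### 1.1. Previous and related results

For $k=2$, Tamir [23] used Megiddo's parametric search [19] to obtain deterministic bounds of $O(n\log^3 n)$ for rectilinear distances and general $S$, and $O(n\log^4 n)$ for Euclidean distances and convex $S$. We know of no later improvement of either bound. He suggested that $O(n\log^2 n)$ might be attainable in the rectilinear case, and conjectured that the rectilinear problem with $k=3$ has a subquadratic algorithm.

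For a single facility with weighted Euclidean distances, Follert, Schömer and Sellen [14] gave an $O(n\log^4 n)$ algorithm. The rectilinear counterpart is treated in [6].

Katz, Kedem and Segal [15] let $S$ be a rectangle and prescribe a common lower bound on the distances between facilities. For rectilinear distances and $k=2,3$, they solve the decision problem in $O(n\log n)$ time and the unweighted optimization problem in $O(n\log^2 n)$ time; see also [1]. Packing two largest equal discs in a polygon is a related unweighted problem. It takes $O(n\log^2 n)$ deterministic time in a simple polygon [5], and $O(n\log n)$ expected time in a polygon with holes [7]. These packing algorithms rely on the linear size of the medial axis, whereas a weighted Voronoi diagram can have quadratic size.

### 1.2. Our results

All the new bounds below hold for arbitrary weights and an arbitrary compact polygonal set $S$.

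| Problem | Bound in [23] | Expected time | Deterministic time |
|---|---|---|---|
| $k=2$, rectilinear | $O(n\log^3 n)$ | $O(n\log n)$ | $O(n\log^2 n)$ |
| $k=2$, Euclidean | $O(n\log^4 n)$, $S$ convex | $O(n\log n)$ | $O(n\log^2 n)$ |
| $k=3$, rectilinear | conjectured subquadratic | $O(n\log n)$ | $O(n\log^2 n)$ |

The randomized algorithms always return an exact optimum, and we prove a matching $\Omega(n\log n)$ lower bound for algebraic computation trees. Setting $a_{1,2}=0$ gives the same upper bounds for one facility.

Section 2 contains a feasibility test. Section 3 splits an instance into a constant number of smaller ones, so that Chan's optimization technique [8] applies. The splitting borrows the pairing and lifting of constraints from the prune-and-search methods of Megiddo [20] and Dyer [13].

Section 4 gives a parametric algorithm that calls the test only $O(\log n)$ times. It schedules comparisons by Cole's weighting method [11]. It controls the size of a recursion by planar separators, as Ramos [22] did for the three-dimensional diameter; see also [9]. Section 5 treats three facilities.

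### 1.3. Formal definitions and tools

We use a real RAM that finds the roots of a polynomial of bounded degree in constant time. General position is not assumed. Except in Section 3.2, a linear change of coordinates replaces the rectilinear norm by the maximum norm. Thus balls are discs or axis-parallel squares. The coordinates of a point $x$ are $x(1),x(2)$, and $|x|$ is its Euclidean norm. By an extreme point of a compact set we mean an extreme point of its convex hull.

As in [23], $S$ consists of the vertices, the edges and some bounded faces of a planar straight-line subdivision. In $O(n\log n)$ time we triangulate it. This gives a simplicial complex $T$ whose $O(n)$ *cells* (vertices, open edges and open triangles) partition $S$.

We delete demand points of weight zero, and among coinciding points we keep one of largest weight. If no point remains, we add one so far away that $L^*$ is unaffected. For a set $I$ of indices, put

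$$f_I(x)=\min_{i\in I}d(x,p_i)/w_i,$$

and write $f$ when $I$ contains all indices. A point is *free* at $L$ if $f_I(x)\ge L$, and *covered* otherwise. The set $I$ will be clear from the context. Let $S(L)=\{x\in S:f(x)\ge L\}$. By compactness, the feasible values $L\ge0$ form the interval $[0,L^*]$.

We use the following results. All dimensions are fixed, and only (B) is randomized.

**(A) Cuttings [10].** Given $N$ hyperplanes and a constant $r$, one can cover the space in $O(N)$ time by $O(1)$ closed, possibly unbounded, simplices, such that the interior of each meets at most $N/r$ of the hyperplanes.

**(B) Chan's technique [8].** Consider a maximization problem whose instances of bounded size take constant time. Suppose that for an instance of size $N$ we can do each of the following in $O(N\log N)$ time:

- decide whether its value strictly exceeds a given number;
- construct $O(1)$ instances of size at most $\alpha N$, for a fixed $\alpha<1$, whose largest value equals its value.

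Then the value can be computed in $O(N\log N)$ expected time.

**(C) Partitions [18].** Given $s$ points in $R^\kappa$ and $t\le\sqrt s$, one can partition the points in $O(s\log s)$ time into $O(t)$ classes of size at most $2s/t$, such that every halfspace splits $O(t^{1-1/\kappa})$ classes.

**(D) Separators [17].** From a planar graph with $\nu$ vertices one can delete $O(\nu/\sqrt b)$ vertices, in polynomial time, so that every remaining component has at most $b$ vertices.

**(E) Point location.** A planar straight-line map of size $N$ can be preprocessed in $O(N\log N)$ time for point location in $O(\log N)$ time [16]. After polynomial preprocessing of $N$ hyperplanes, $O(\log N)$ comparisons determine the position of a query point relative to all of them [12].

## 2. An $O(n\log n)$ time feasibility test

The randomized algorithm requires a slightly more general problem. Put $\hat x=(x,|x|^2)\in R^3$ in the Euclidean case, and $\hat x=x$ in the rectilinear case.

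A *piece* is a triple $(I,K,\Delta)$. Here $I$ is a nonempty set of indices, $K$ is a subcomplex of $T$, and $\Delta$ is a bounded intersection of $O(1)$ closed halfspaces in the space of $\hat x$. The size of the piece is $|I|+|K|$. Define

$$\Omega=\{x:\hat x\in\Delta\},\qquad D=\Omega\cap\bigcup_{\sigma\in K}\sigma,\qquad F(L)=\{x\in D:f_I(x)\ge L\}.$$

An *instance* consists of $k$ pieces, and its size is the sum of their sizes. A number $L>0$ is feasible for it if there are points $x_j\in F_j(L)$ with $d(x_j,x_l)\ge a_{j,l}L$ for all $j<l$. We regard $0$ as feasible. The *value* of the instance is its largest feasible number. The original problem consists of $k$ copies of one piece, with all indices, $K=T$, and a sufficiently large simplex $\Delta$.

### 2.1. The first free point of a segment

Fix $L>0$ and $I$ with $|I|\le N$. The set $B=\{x:f_I(x)=L\}$ is the boundary of a union of open balls. In $O(N\log N)$ time it can be decomposed into $O(N)$ *breakpoints* and pairwise disjoint open monotone arcs.

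For squares, the arcs are horizontal and vertical segments; see [23, Section 2]. For discs, put

$$h_i(x;L)=|p_i|^2-2p_i\cdot x-w_i^2L^2. \tag{1}$$

A point $x$ is free exactly when $|x|^2+\min_i h_i(x;L)\ge0$. We construct the minimization diagram of these affine functions, which is the power diagram [2]. We intersect each circle with its own cell, and cut it wherever it meets the cell boundary and at its leftmost and rightmost points.

In both cases, every point of an open arc is the midpoint of a short free segment, taken along the tangent. Point location decides in $O(\log N)$ time whether a point is free.

Now consider $O(N)$ closed segments that meet one another only at endpoints. Direct each in increasing lexicographic order. If a segment starts at a covered point, then its first free point is its first point on $B$.

Run the Bentley–Ottmann sweep [4] on $B$ and the segments with covered starting points, deleting a segment as soon as it meets $B$. No two arcs cross and no two segments cross. Hence every event is an endpoint, a breakpoint, or the deletion of a segment, and there are $O(N)$ events. A second sweep in the opposite direction gives the following.

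**Lemma 2.1.** *The first and last free points of all these segments, where they exist, can be found in $O(N\log N)$ time.*

### 2.2. The extreme points of a piece

Consider a piece of size $N$, and write $F=F(L)$. The set $\Omega$ is defined by $O(1)$ inequalities, each of which is tight on a circle, a line, a point or the empty set. Let $\Gamma$ be the family of these sets. Circles occur only in the Euclidean case.

For each $\gamma\in\Gamma$ we compute $F\cap\gamma$. Every ball, every cell of $K$ and every inequality defining $\Omega$ determines $O(1)$ intervals on $\gamma$. Sorting and scanning their endpoints gives $F\cap\gamma$ as a sorted list of $O(N)$ closed segments or arcs, possibly single points. We cut circles at their leftmost and rightmost points, so that all arcs have endpoints. We call the circular arcs obtained here *border arcs*.

Let $V$ consist of:

- the endpoints of all these segments and arcs;
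- the vertices of $K$ and the breakpoints of $B$ that belong to $F$;
- the first and last free points of each of the $O(1)$ components of $\bar e\cap\Omega$, for every edge $e$ of $K$.

Let $x$ be an extreme point of $F$. If $x$ lies on a member of $\Gamma$, then it is in $V$ or on a border arc. Otherwise $x$ is interior to $\Omega$. If it is a vertex of $K$ or lies on an edge, it belongs to $V$ by construction. If it lies in an open triangle, it is not the midpoint of any free segment, so it is a breakpoint of $B$.

**Lemma 2.2.** *In $O(N\log N)$ time we can compute the border arcs and a set $V\subseteq F$ of $O(N)$ points, such that every extreme point of $F$ is in $V$ or on a border arc.*

### 2.3. The test for two facilities

For $k=2$ it suffices to find a farthest pair $(x_1,x_2)\in F_1\times F_2$. In the rectilinear case we read it off the extreme coordinates of $V_1$ and $V_2$.

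In the Euclidean case, convexity of the distance gives a farthest pair in which each $x_j$ is in $V_j$ or on a border arc. Choose such a pair with $x_j\in V_j$ for as many $j$ as possible. There are three cases.

1. *Both points lie in their sets $V_j$.* We find the pair by locating the points of $V_2$ in the farthest-point Voronoi diagram of $V_1$ [21].
2. *Exactly one does, say $x_2$.* Then $x_1$ is interior to an arc of a circle $\gamma$. The point $x_2$ is not the center of $\gamma$, since otherwise $x_1$ could slide to an endpoint. Thus $x_1$ is the unique local maximizer on $\gamma$ of the distance from $x_2$. There are $O(N)$ such candidates, and binary search checks whether each lies on a border arc.
3. *Neither does.* The two circles are not concentric, since otherwise we could rotate the pair until one point reached an endpoint. The segment $x_1x_2$ has positive length and is normal to both circles, so it lies on the line through their centers. This leaves $O(1)$ candidates.

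Every branching in this procedure depends on the sign of a semialgebraic function of $L$, of bounded complexity, determined by $O(1)$ input items. The sign of such a function immediately to the right of $L$ can be found in constant time. We can therefore also run the procedure at $L+\varepsilon$ for an infinitesimal $\varepsilon>0$.

**Lemma 2.3.** *For an instance of size $N$ with $k=2$, we can decide in $O(N\log N)$ time whether its value is at least $L$, and whether it exceeds $L$. If $L>0$ is feasible, the test supplies suitable locations.*

## 3. An optimal randomized algorithm

### 3.1. Splitting a piece

Consider a piece $(I,K,\Delta)$ of size $N$. Group the indices of $I$ into pairs, leaving at most one unpaired. We associate affine functions on the space of $\hat x$ with the pairs and with the cells.

- In the Euclidean case, $d(x,p_i)^2/w_i^2$ is an affine function of $\hat x$. A pair contributes the difference of its two functions.
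- In the rectilinear case, $d(x,p_i)/w_i$ is the maximum of four affine functions. A pair contributes the 16 differences between a function of one index and a function of the other.
- A cell of $K$ contributes at most three affine functions of $x$ whose signs define it.

There are at most $8N$ functions. Apply (A), with $r=224$, to the zero sets of the nonconstant ones. Intersect each resulting simplex with $\Delta$, triangulate the intersection, and take all relatively open faces. This gives $O(1)$ relatively open simplices that cover $\Delta$.

Fix one of them, $G$. Call a function *active* if it takes both positive and negative values on $G$. At most $N/28$ functions are active. Since $G$ is relatively open, each of the others has constant sign on $G$, possibly zero.

If a pair has no active function, then one of its weighted distances is at least the other whenever $\hat x\in\bar G$. Delete that index, and let $I_G$ be the set of remaining indices.

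If a cell has no active function, then it contains the projection of $G$ to the plane or is disjoint from that projection. At most one cell can contain the projection. Let $K_G$ consist of that cell, if it exists, the cells having an active function, and all their faces.

A cell has at most seven faces, counting itself. Hence the piece $(I_G,K_G,\bar G)$ has size at most

$$\lceil |I|/2\rceil+7(N/28+1)\le 3N/4+8.$$

Its domain is contained in $D$ and contains every $x\in D$ with $\hat x\in G$. On this domain $f_{I_G}=f_I$. Consequently, for every $L$, the set $F(L)$ is the union of the corresponding sets of the new pieces.

Given an instance of size $N$, split each of its $k$ pieces and form all combinations. In $O(N)$ time we obtain $O(1)$ instances whose largest value is the value of the given instance. Each has size at most $3N/4+8k$, which is at most $4N/5$ when $N\ge160k$. An instance of bounded size is a semialgebraic problem of bounded complexity, and is solved in constant time.

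By Lemma 2.3, all the hypotheses of (B) hold for $k=2$. A final test at $L^*$ supplies the locations. (If $L^*=0$, any locations in $S$ are optimal.)

**Theorem 3.1.** *Let $S$ be a compact planar polygonal set with $O(n)$ vertices and edges. The rectilinear and the Euclidean weighted 2-obnoxious facility problems in $S$ can be solved exactly in $O(n\log n)$ expected time.*

### 3.2. A lower bound

We adapt the standard argument for the maximum gap problem. Given $y\in[0,n+1]^n$, let $S=[-n-1,n+1]\times[0,\frac12]$. Place demand points on the horizontal axis at $0$, $\pm(n+1)$ and $\pm y_1,\dots,\pm y_n$. Let all weights be 1, and let $\|\cdot\|$ be the $L_1$ or the $L_2$ norm.

Let $\rho\ge1$ be the largest gap between consecutive demand points. The maximum of $f$ on $S$ is $\|(\rho/2,1/2)\|\le\rho$. It is attained at two mirror-image points whose distance is at least $\rho$. Hence $L^*=\|(\rho/2,1/2)\|$. This equals $\|(1/2,1/2)\|$ exactly when $y$ is a permutation of $(1,\dots,n)$.

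By Ben-Or's theorem [3], a subset of $R^n$ accepted by an algebraic computation tree of depth $h$ has $2^{O(n+h)}$ connected components. Allowing roots of bounded degree does not affect this count, since each root is specified by one equation and $O(1)$ sign conditions.

Fix the random choices of an algorithm that always answers correctly, and truncate it after $h$ steps. It then accepts only permutations, and hence at most $2^{O(n+h)}$ of them. For $h=cn\log n$, with $c>0$ small and $n$ large, this is fewer than $n!/2$. Averaging over the permutations and the random choices gives the following.

**Theorem 3.2.** *For either distance, every randomized algebraic computation tree that always solves the 2-obnoxious facility problem requires $\Omega(n\log n)$ expected time in the worst case. This holds even for a rectangle $S$ and unit weights.*

## 4. A deterministic parametric algorithm

We return to the original instance. We maintain an open interval $J=(\lambda,\mu)$ with $\lambda\le L^*<\mu$. Initially $\lambda=0$, and $\mu$ exceeds $d(v,p_1)/w_1$ for every vertex $v$ of $T$. Testing a value in $J$ lets us replace one endpoint of $J$ by that value.

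Our aim is to shrink $J$ until feasibility is constant on it. Values close to $\mu$ are infeasible, so at that moment $L^*=\lambda$.

A *simple function* is a semialgebraic function of $L$ given by one of a fixed finite list of formulas with $O(1)$ real parameters. A *moving point* has coordinates that are simple and continuous on $J$. A *comparison* asks for the sign of a simple function. That sign can change only at $O(1)$ critical values, and the comparison is *resolved* when none of them lies in $J$.

Call a computation *cheap* if it uses $O(\log n)$ feasibility tests and $O(n\log n)$ further time. By Cole's theorem [11], sorting $O(n)$ simple functions so that their order, including ties, is constant on $J$ is cheap. Our algorithm consists of $O(1)$ cheap computations.

### 4.1. Scheduling the comparisons

Consider a tree of tasks, generated as the computation proceeds. A task of size $s\ge2$ runs $O(1)$ consecutive stages and then starts its children. A stage consists of $O(s)$ independent searches, each making $O(\log s)$ successive comparisons. Assume that:

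- the children of a task of size $s$ have total size $O(s)$;
- the product of the sizes along any path from the root is $n^{O(1)}$;
- the total size of any antichain of tasks is $O(n)$.

Replace each comparison by $O(1)$ successive questions "is $c\le L^*$?", one for each critical value $c$. Each running search has one pending question, to which we assign a weight. Initially the searches share weight 1 equally.

When a question is answered, the next question of its search receives a quarter of its weight. When a search ends, its weight is dropped, unless it is the last of its stage to end. In that case a quarter of its weight is shared equally among the searches that start next. Passing through a task of size $s$ divides a weight by at most $s^{O(1)}$. Thus every pending question has weight at least $n^{-O(1)}$.

In each round we test the weighted median of the pending values. (A value outside $J$ needs no test.) This answers questions carrying at least half of the weight, so the total weight falls to at most $5/8$ of its previous value. There are therefore $O(\log n)$ rounds. The running tasks form an antichain, so a round takes $O(n)$ time besides its test.

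**Lemma 4.1.** *Resolving all the comparisons of such a tree is cheap. In particular, it is cheap to perform $O(n)$ independent searches of $O(\log n)$ steps each.*

### 4.2. A lower envelope of moving planes

Let $H$ be a family of $O(n)$ affine functions $h(x;L)$ of $x\in R^2$, with simple coefficients. Fix a triangle $Z$ containing $S$ in its interior. We build a search tree for the minimum of $H$ over $Z$.

Each node is a subfamily of $H$, and the root is $H$. A node whose size is below a sufficiently large constant is a leaf. At any other node, of size $s$, put $r=s^\epsilon$, where the constant $\epsilon>0$ is so small that all quantities $r^{O(1)}$ below are at most $\sqrt s$. We perform three steps.

*Step 1: a sample valid for every $L$.* A *range* is a subfamily of the node of the form $\{h:h(x;L)<z\}$, for some $x,z,L$. We find a subfamily $R$ of size $O(r\log r)$ that meets every range with more than $s/r$ members.

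By quantifier elimination, the condition $h(x;L)<z$ is a Boolean combination of $O(1)$ polynomial inequalities in $x,z,L$ and the parameters of $h$. Represent $h$ by the vector of monomials of bounded degree in its parameters. Every range then becomes a Boolean combination of $O(1)$ halfspaces in a fixed dimension $\kappa$.

Apply (C), with $t$ a large constant multiple of $r^\kappa$. The classes split by any one range contain at most $s/(2r)$ members in total. Hence a range with more than $s/r$ members contains at least $t/(4r)$ whole classes.

Choose one representative from each class. Enumerate the $t^{O(1)}$ subsets of representatives cut out by such Boolean combinations. The greedy algorithm hits all those of size at least $t/(4r)$ with $O(r\log t)$ representatives, and these form $R$. The step takes $O(s\log s)$ time and makes no comparison involving $L$.

*Step 2: conflicts.* Let $E=\min_{h\in R}h$. Triangulate the minimization diagram of $R$ within $Z$, obtaining $\nu=O(r\log r)$ triangles. A function $h$ *conflicts* with a closed triangle if $h<E$ at some point of it, or equivalently at one of its vertices. By Step 1, each triangle conflicts with at most $3s/r$ functions.

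Regard $h$ as the point of $R^3$ given by its coefficients. Each vertex $v$ defines a plane $h(v)=E(v)$ in this space. Build the second structure of (E) for these planes, and also for the lines supporting the edges of the triangulation.

Every branching in these constructions, including that of the triangulation, is decided by signs of fixed polynomials in the coefficients of $O(1)$ members of $R$. In a first stage we resolve all $r^{O(1)}$ such signs. In a second stage we locate all $s$ functions among the planes, with $O(\log s)$ comparisons each. The combinatorial triangulation and all conflicts are then constant on $J$.

*Step 3: the children.* The dual graph of the triangulation is planar and has degree at most 3. By (D), remove $O(\nu r^{-1/4})$ triangles so that each remaining component has at most $\sqrt r$ triangles. A *group* is one such component or one removed triangle. For each group create a child, consisting of $R$ and all functions that conflict with a triangle of the group. Each child has size at most $3s/\sqrt r+|R|$.

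To bound the total size, note that $E$ is concave. The set $\{x\in Z:h(x)<E(x)\}$ is therefore convex and relatively open, so the triangles conflicting with $h$ are connected in the dual graph. If $j$ of them were removed, then $h$ conflicts with at most $1+4j$ groups. The children thus have total size at most

$$s+O(\nu r^{-1/4}\cdot s/r)+\nu|R|.$$

With $\delta=\epsilon/5$, each child has size at most $s^{1-\delta}\le s/2$, and their total size is at most $s(1+s^{-\delta})$.

*Cost.* Along any path, the product of the factors $1+s^{-\delta}$ is bounded by a constant. Divide the size of each node by the product of these factors over its proper ancestors. The resulting numbers for the children of a node sum to at most the number for that node. It follows that every antichain has total size $O(n)$.

A node at depth $j$ has size at most $|H|^{(1-\delta)^j}$. Hence Lemma 4.1 applies, and the remaining work is

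$$\sum_j O\bigl(n(1-\delta)^j\log n\bigr)=O(n\log n).$$

*Queries.* To find a function that is minimal at a moving point $q\in Z$, locate $q$ in a triangle and descend to the child of its group. A minimal function either conflicts with that triangle or ties with a member of $R$. Thus the child has the same minimum at $q$. The whole descent makes $O(\log n)$ comparisons.

*Ties.* Fix $L\in J$. Suppose that the functions are distinct at $L$, and that at least two members of a node are minimal at $x\in S$. We claim that some child also contains two of these minimal members.

If no member of $R$ is minimal at $x$, then all the minimal members conflict with a triangle containing $x$. If two members of $R$ are minimal, any child will do. Otherwise exactly one $h\in R$ is minimal, and $E=h$ near $x$. Let $h'$ be another minimal member. The nonzero affine function $h'-h$ vanishes at $x$, so it is negative at points arbitrarily close to $x$. Thus $h'$ conflicts with some triangle, and the child of its group contains both $h$ and $h'$. This proves the claim, which we apply repeatedly down to a leaf.

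**Lemma 4.2.** *A cheap computation builds a tree with $O(n)$ leaves of bounded size and the following properties.*

*(a) For any moving point $q$ in $Z$, a search with $O(\log n)$ comparisons finds a member of $H$ that is minimal at $q(L)$ throughout $J$.*

*(b) If the members of $H$ are distinct at $L\in J$, and two are minimal at $x\in S$, then some leaf contains two members that are minimal at $x$.*

### 4.3. The corners of the union

A moving point is *settled* if, throughout $J$, either it stays outside $S$, or it stays in one cell of $T$ and is always free or always covered. A *corner* at $L$ is a free point that lies on two circles in the Euclidean case, or on both a horizontal and a vertical side in the rectilinear case.

We show how to settle $O(n)$ moving points and how to follow the corners. Since $T$ does not depend on $L$, fixing the cells of the points is cheap by (E) and Lemma 4.1.

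In the Euclidean case, apply Lemma 4.2 to the functions (1). They are distinct because the $p_i$ are. Part (a), followed by one comparison, decides whether a moving point in $S$ is free. By part (b), every corner in $S$ lies on two circles that belong to the same leaf. For each of these $O(n)$ pairs, resolve the comparisons of $|p_i-p_j|$ with $(w_i+w_j)L$ and with $|w_i-w_j|L$. The two circles are then disjoint throughout $J$, or meet in two moving points. Settle these points and keep those in $S(L)$.

In the rectilinear case, sort the functions $p_i(c)\pm w_iL$ together with the $c$th coordinates of the given moving points, for $c=1,2$. These orders determine which points are free, and they determine the combinatorial structure of the union. Both can therefore be computed at any single value in $J$. Each corner is a vertex of a square or a breakpoint of $B$, so there are $O(n)$ corners. Follow each as the intersection of two moving lines, settle it, and keep it if it lies in $S$.

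**Lemma 4.3.** *Any $O(n)$ moving points can be settled cheaply. A cheap computation also finds a set $U$ of $O(n)$ settled moving points such that, for every $L\in J$, the set $U(L)$ of their positions is the set of corners in $S$.*

Call the functions $d(x,p_i)/w_i$ *elementary* in the Euclidean case, and the functions $\pm(x(c)-p_i(c))/w_i$ elementary in the rectilinear case. These functions are convex, and distinct ones do not agree on an open set. We will use the following fact.

$(*)$ *If $L\in J$, $f(x)=L$ and $x$ is not a corner, then $f$ coincides near $x$ with one elementary function.*

For discs this holds because $x$ lies on only one circle. For squares, all sides through $x$ are parallel. Parallel sides that are collinear at one value in $J$ remain so throughout $J$, and hence come from the same elementary function.

### 4.4. Following the first free point of an edge

The edges of $T$ may meet the boundary of the union a quadratic number of times, so we cannot follow all their intersections. We show that the first free point of an edge can be followed without further comparisons.

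Assume that $U$ has been computed and that the vertices of $T$ are settled. Let $e$ be a closed edge, directed towards its endpoint $v$. Let $q(L)\ne v$ be a settled moving point on $e$. Let $\varphi(L)$ be the first free point of the segment $[q(L),v]$, if there is one. If $q$ is free, then $\varphi=q$. Suppose now that $q$ is covered, and fix $L\in J$.

If $\varphi(L)$ does not exist, then the maximum of $f$ on the segment is less than $L$. By continuity, the same holds for nearby values of $L$.

Otherwise let $x=\varphi(L)$. Then $f(x)=L$, and $f<L$ on $[q(L),x)$. We have $x\ne v$, since a settled vertex cannot satisfy $f(v)\in J$. Thus $x$ is interior to $e$. We claim that $f$ is strictly increasing along $e$ near $x$.

- Suppose $x\notin U(L)$. By $(*)$, $f$ coincides near $x$ with a convex function $g$, and $g<g(x)$ just before $x$. So $g$ is strictly increasing along the line of $e$, from some point before $x$ onwards.
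- Suppose $x=u(L)$ with $u\in U$. Since $u$ is settled, it stays in the interior of $e$. Also $f(u(L'))=L'$ for all $L'\in J$. Thus $u$ is continuous and injective, and maps a neighborhood of $L$ onto a neighborhood of $x$ in $e$. Its inverse $f$ is strictly monotone there. It is increasing because $f<L$ before $x$.

Choose a point $y\in(q(L),x)$ within the interval on which $f$ increases. The maximum of $f$ on $[q(L),y]$ is less than $L$. Hence, for $L'$ near $L$, the segment $[q(L'),y]$ is covered, and $\varphi(L')$ is the unique point of $e$ near $x$ at which $f=L'$.

Since $J$ is connected, $\varphi$ exists nowhere on $J$, or exists everywhere and is continuous. In the latter case, the set $\{L:\varphi(L)\in U(L)\}$ is closed in $J$ by continuity. It is also open, because in the second case above $\varphi=u$ near $L$. So this set is $J$ or is empty. If it is empty, the elementary function that coincides with $f$ near $\varphi(L)$ is locally constant in $L$, and therefore constant.

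**Lemma 4.4.** *One of the following holds throughout $J$:*

1. *$\varphi(L)$ does not exist;*
2. *$\varphi(L)=q(L)$;*
3. *$\varphi(L)\in U(L)$;*
4. *for one fixed elementary function $g$, $\varphi(L)$ is the last point of the directed line of $e$ at which $g=L$.*

In case 4, $\varphi$ is a moving point. One application of Lemma 2.1, at any value in $J$, identifies the case and the function $g$ for all edges at once.

### 4.5. Finding $L^*$

Apply Lemma 4.4 to every edge in both directions, with $q$ the initial endpoint. Let $V$ consist of $U$, the free vertices of $T$, and the moving points arising in case 4. Then $|V|=O(n)$. For every $L\in J$, the set $V(L)$ is contained in $S(L)$ and contains the first and last free points of every edge.

An extreme point $x$ of $S(L)$ inside a triangle must satisfy $f(x)=L$. It must also be a corner, since otherwise $(*)$ would give a free tangent segment with midpoint $x$. Hence $V(L)$ contains all the extreme points of $S(L)$. If $V$ is empty, all of $J$ is infeasible. Otherwise $L\in J$ is feasible exactly when $V(L)$ has diameter at least $a_{1,2}L$.

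In the rectilinear case, sort the coordinates of $V$ and compare their two ranges with $a_{1,2}L$.

In the Euclidean case, apply Lemma 4.2 to the functions $2v(L)\cdot x-|v(L)|^2$, $v\in V$. A function that is minimal at $x$ corresponds to a point of $V(L)$ farthest from $x$. Find a farthest point for every member of $V$, and compare the resulting $O(n)$ distances with $a_{1,2}L$.

Feasibility is now constant on $J$, so $L^*=\lambda$. We have made $O(\log n)$ calls to the test of Lemma 2.3 and spent $O(n\log n)$ further time.

**Theorem 4.5.** *Let $S$ be a compact planar polygonal set with $O(n)$ vertices and edges. The rectilinear and the Euclidean weighted 2-obnoxious facility problems in $S$ can be solved deterministically in $O(n\log^2 n)$ time.*

## 5. Three facilities in the rectilinear case

A *signed coordinate* is one of the four functions $\pm x(1),\pm x(2)$. For any three points $x_1,x_2,x_3$, there are an index $j$ and a signed coordinate $\xi$ such that

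$$d(x_l,x_j)=\xi(x_l)-\xi(x_j)\quad\text{for both } l\ne j. \tag{2}$$

Indeed, two of the three distances, say $d(x_1,x_2)$ and $d(x_1,x_3)$, are attained in the same coordinate. If $x_2$ and $x_3$ lie on the same side of $x_1$ in that coordinate, take $j=1$. Otherwise choose the sign so that $\xi(x_2)<\xi(x_1)<\xi(x_3)$. Then

$$\xi(x_3)-\xi(x_2)=d(x_1,x_2)+d(x_1,x_3)\ge d(x_2,x_3).$$

Equality must hold, and $j=2$ satisfies (2).

### 5.1. The test and the randomized algorithm

Take a feasible solution of an instance with three pieces, and choose $j$ and $\xi$ by (2). The solution stays feasible if $x_j$ is replaced by a minimizer of $\xi$ on $F_j(L)$. Let $\xi_0$ be the minimum value.

It follows that $L$ is feasible if and only if, for one of the 12 choices of $(j,\xi)$, the set $F_j(L)$ is nonempty and the other two facilities can be placed at their required mutual distance in the sets

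$$F_l(L)\cap\{x:\xi(x)\ge\xi_0+a_{j,l}L\},\qquad l\ne j. \tag{3}$$

Lemma 2.2 gives $\xi_0$. With one halfplane added to $\Delta$, it also gives the extreme coordinates of the sets (3). Lemma 2.3, including its strict version, therefore holds for $k=3$. Section 3.1 now yields an $O(n\log n)$ expected time algorithm.

### 5.2. The deterministic algorithm

Using this test, compute $V$ as in Section 4.5 and sort its coordinates. If $V$ is empty, we are done. Otherwise $\xi_0$ is a continuous simple function on $J$ for each $\xi$. Let $\Pi(L)$ be one of the $O(1)$ halfplanes in (3), and let $\ell(L)$ be its boundary.

Resolve the positions of $V$ and of the vertices of $T$ relative to $\ell$. Call an edge *crossed* if its endpoints lie strictly on opposite sides of $\ell$. Settle the points where $\ell$ meets a crossed edge, and the points where $\ell$ meets the supporting line of a square's side perpendicular to $\ell$. Apply Lemma 4.4 to each crossed edge, starting at its crossing point and moving into $\Pi$.

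Let $V'$ consist of the members of $V$ in $\Pi$, the newly settled points that lie in $S(L)$, and the new points from case 4 of the lemma. Then $|V'|=O(n)$ and $V'(L)\subseteq S(L)\cap\Pi(L)$. Every extreme point $x$ of the latter set belongs to $V'(L)$:

- If $x$ is a vertex of $T$ or lies on an uncrossed edge, it is in $V(L)$.
- If $x$ lies on a crossed edge, it is the first free point from the crossing, or the last free point of the edge.
- If $x$ lies in an open triangle and off $\ell$, it is a corner.
- If $x$ lies in an open triangle and on $\ell$, it is an endpoint of a component of the free part of $\ell$. It therefore lies on a side perpendicular to $\ell$.

Sort the coordinates of each set $V'$. After $O(1)$ further comparisons, the criterion of Section 5.1 is constant on $J$, and $L^*=\lambda$. All these computations are cheap.

**Theorem 5.1.** *Let $S$ be a compact planar polygonal set with $O(n)$ vertices and edges. The rectilinear weighted 3-obnoxious facility problem in $S$ can be solved in $O(n\log n)$ expected time, and deterministically in $O(n\log^2 n)$ time.*

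Taking $a_{1,3}=a_{2,3}=0$ shows that the lower bound of Theorem 3.2 also applies to this problem.

## 6. Final comments

A factor of $\log n$ remains between our deterministic algorithms and the lower bound. Their work outside the feasibility tests is only $O(n\log n)$. The gap would therefore be closed by a test that runs in linear time after $O(n\log n)$ preprocessing.

Property (2) has no Euclidean analogue, and our bounds do not cover three facilities with Euclidean distances. The splitting of Section 3.1 is valid for both distances and every fixed $k$. An $O(N\log N)$ test of the kind in Lemma 2.3, for instances with $k$ pieces, would thus give an $O(n\log n)$ expected time algorithm for $k$ facilities.
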